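\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\setlist[enumerate]{label=(\roman*),itemsep=2pt,topsep=3pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ihat}{\hat{\imath}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Limit on Flexible Defenses Against the Winner's Curse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only the best of many noisy estimates is reported, its confidence interval must account for the selection. The zoom correction of Zrnic and Fithian does this using only a marginal tail bound, and it is never wider than the Bonferroni interval. However, it pays in full for a candidate until that candidate trails the winner by four interval radii. We show that four can be lowered to three, and no further. For any number of candidates we identify, up to a null set, the datasets on which every method that never exceeds the Bonferroni radius must return that radius. We then construct the \emph{tilted zoom correction}, which always lies inside the zoom interval and improves on Bonferroni from the smallest possible lead onward. Under a Gaussian tail bound, it does as well on every dataset as the zoom correction would if all gaps were stretched by any factor below $4/3$, and no monotone improvement of the zoom correction beats the factor $4/3$ on any dataset. Both comparisons hold up to a bounded remainder that vanishes as the radius grows. We also determine the best rate of convergence to uncorrected inference, the gain from splitting the error budget, and the exact threshold for the top $k$ winners.
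\end{abstract}

\section{Introduction}

A study that compares many treatments or models usually ends by reporting the one that did best. The reported value is inflated by the noise that helped it win. Often the analyst can bound the error of each estimate but knows little about how the errors depend on one another. The default remedy is then a Bonferroni correction over all $m$ candidates, including those that had no chance of winning.

The \emph{zoom correction} of Zrnic and Fithian \cite{zoom} improves on this default at no cost. It is valid under arbitrary dependence and is never wider than the Bonferroni interval. If $n$ candidates pull far ahead of the rest, it pays for at most those $n$. Its weakness is that the gains start late: the lower endpoint equals Bonferroni's until some candidate trails the winner by four Bonferroni radii. Shi and Barber \cite{shibarber} recently showed that much earlier adaptation is possible when the noise is known to be jointly Gaussian. This leaves open whether the late start is a flaw of the construction or a consequence of its weak assumptions.

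We show that it is mostly the latter, and we remove the part that is not. For Gaussian tail bounds and many candidates, the right constant is three. More precisely, there is an explicit \emph{critical gap} $g_m$, between three and four Bonferroni radii, with the following two properties. If all candidates lie within less than $g_m$ of the winner, then no method that never exceeds the Bonferroni radius can improve on it. If the winner leads by more than $g_m$, then a refinement of the zoom correction does improve on it, and for large $m$ returns nearly the uncorrected interval. Our main result, Theorem~\ref{thm:main}, extends this comparison to every dataset: the best monotone improvement of the zoom correction amounts to stretching the gaps by a factor of $4/3$.

Both directions rest on one observation. The zoom correction lets a weak candidate threaten the best one by meeting it halfway, with each moving by a Bonferroni radius. But there are many weak candidates and only one best candidate, which cannot be that unlucky against all of them. Accounting for this exactly gives a formula for the worst-case winner's curse at each mean vector. Where the formula says that Bonferroni already errs with probability $\alpha$, no further error can be afforded. Elsewhere there is unused budget, and we show how to spend it.

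\subsection{Problem setup}

We observe $X=\theta+\xi\in\R^m$, where $m\geq2$, and wish to infer $\theta_{\ihat}$ for $\ihat=\arg\max_i X_i$. Ties go to the smallest index. We work in the model of \cite[Section 4]{zoom}: the law of $\xi$ belongs to
\[
\cP=\big\{P:\ \E_P[\xi]=0,\ \ P(|\xi_j|>r)\leq S(r)\text{ for all }j\in[m],\ r\geq0\big\}.
\]
The known function $S$ is continuous and strictly decreases to zero, with $S(0)\geq1$. Write $Q=S^{-1}$ and
\[
b_n=Q(\alpha/n),\qquad z=b_1,\qquad b=b_m.
\]
Thus $z$ is the uncorrected radius and $b$ is the Bonferroni radius. Throughout we assume that
\begin{equation}\label{eq:assume}
S\text{ is convex on }[z,\infty)\qquad\text{and}\qquad\int_0^\alpha Q<\int_\alpha^1Q.
\end{equation}
The second condition serves only to give our examples mean zero. For $\alpha\leq0.2$, both conditions hold for the Hoeffding bound $2e^{-r^2/2}$ and for the \emph{Gaussian tail bound} $S(r)=2\bar\Phi(r)$, where $\bar\Phi=1-\Phi$. Using the Gaussian tail bound does not mean assuming that $\xi$ is Gaussian.

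The population gaps are $\Delta_j=\theta^*-\theta_j$, where $\theta^*=\theta_{i^*}=\max_i\theta_i$. The empirical gaps are $\hD_j=X_{\ihat}-X_j$, and we sort them as $0=\hD_{(1)}\leq\dots\leq\hD_{(m)}$. We call $\hat g=\hD_{(2)}$ the \emph{lead}. The same notation applies to a fixed dataset $x$.

The winner's curse acts on the lower endpoint, so we describe a method by its lower radius $R(x)$. The method is \emph{valid} if
\[
P\big(\theta_{\ihat}<X_{\ihat}-R(X)\big)=P\big(\xi_{\ihat}>R(X)\big)\leq\alpha\qquad\text{for all }\theta\in\R^m,\ P\in\cP.
\]
Our lower bounds use only this requirement, so they also apply to two-sided intervals.

\subsection{The zoom correction and its competitors}

In this model the zoom interval is $[X_{\ihat}-r_l,X_{\ihat}+r_u]$, where $r_l$ and $r_u$ are the largest values of $r$ at which
\[
\cS_l(r)=\sum_{j=1}^mS\Big(r\vee\frac{\hD_j-r}{3}\Big)\qquad\text{and}\qquad\cS_u(r)=\sum_{j=1}^mS\Big(r\vee\frac{\hD_j+r}{3}\Big),
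\]
respectively, are at least $\alpha$ \cite[Sections 3 and 4]{zoom}. In $\cS_l$, a candidate is charged the full amount $S(r)$ whenever $\hD_j\leq4r$.

We compare it with methods that share its qualitative guarantees. We call $R$
\begin{itemize}[noitemsep]
\item \emph{safe} if $R(x)\leq b$ for all $x$;
\item \emph{focused} if for every $n\leq m$ and $\eps>0$ there is an $M$ such that $R(x)\leq b_n+\eps$ whenever at most $n$ indices have $\hD_j\leq M$;
\item \emph{monotone} if lowering a losing coordinate of $x$ never increases $R(x)$.
\end{itemize}
Taking $n=m$ shows that focused methods are safe. The zoom correction is monotone, and it is focused because
\begin{equation}\label{eq:quarter}
r\vee\frac{y-r}{3}\geq\frac y4 .
\end{equation}
Hence any method with $R\leq r_l$ is focused and safe. We do not require symmetry, equivariance, or any particular construction.

\subsection{Related work}

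\paragraph{Unconditional intervals for the winner.}
The closest work is \cite{zoom}, which refines locally simultaneous inference \cite{lsi}. The latter splits the error budget between two steps, as do hybrid inference \cite{akm} and the two-step method of \cite{ps}. Section~\ref{sec:split} quantifies what such a split can buy. Intervals of fixed width for independent observations appear in \cite{bhs,fcw}.

Shi and Barber \cite{shibarber} ask for coverage, containment in the simultaneous interval, and adaptation to the number of plausible winners. The last two are close counterparts of being safe and focused. Their Cumulative-Gap interval meets these goals for jointly Gaussian noise, and its validity does not require knowing the correlations. For independent noise and one mean of size $\beta\sqrt{2\log m}$, they show that their interval adapts once $\beta>1$, while the zoom correction needs $\beta>\sqrt{17}$. We show that with only a tail bound the optimal threshold is $3$ for safe methods and $\sqrt{10}$ for monotone focused ones.

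\paragraph{Optimality results.}
Kivaranovic and Leeb \cite{kl} show that a standard conditional interval has infinite expected length. Lower bounds for confidence sets for the identity of the best candidate appear in \cite{kr,painsky}. Under arbitrary dependence, Bonferroni's rule is admissible for merging p-values \cite{vww}, and Holm's procedure cannot be improved within a class of monotone multiple tests \cite{gordon}. Our question is of the same kind. Here Bonferroni is inadmissible, and the task is to find where and by how much it can be improved. We know of no earlier answer.

\paragraph{Extremal dependence.}
That disjoint tail events attain the union bound is classical \cite{lr}. Our coupling combines this idea with the opposite-order matching behind the sharp bounds of Makarov \cite{makarov} and R\"uschendorf \cite{rusch} for a sum of two variables. Our upper bounds choose a separate test for each $\theta$, as in \cite{zoom} and the partitioning principle \cite{fs}.

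\section{The worst-case winner's curse}\label{sec:curse}

We first fix $\theta$ and ask how often the winner's error can exceed $r$. For $0\leq c\leq r$, define the \emph{tilted box}
\[
B_\Delta(r,c)=\big\{\xi:\ |\xi_{i^*}|<c,\ \ |\xi_j|<r\vee(\Delta_j-c)\text{ for all }j\neq i^*\big\}.
\]
One can picture a bar at height $\theta^*-c$. The population winner stays above the bar, and every other candidate either stays below it or has error less than $r$. Therefore $|\xi_{\ihat}|<r$ on the box. This is the ``winner must be active'' argument of \cite{zoom}, with the height of the bar left free.

Since $S$ is continuous, a union bound shows that $\xi$ leaves the box with probability at most
\[
V_\Delta(r,c)=S(c)+G_\Delta(r,c),\qquad\text{where }\ G_\Delta(r,c)=\sum_{j\neq i^*}S\big(r\vee(\Delta_j-c)\big).
\]
Optimizing the bar gives
\[
W_\Delta(r)=\min_{0\leq c\leq r}V_\Delta(r,c).
\]
These quantities make sense for any nonnegative vector $\Delta$ with a zero entry $i^*$. They do not depend on which zero entry is used, and they are nonincreasing in $\Delta$. Also, $W_\Delta(b)\leq V_\Delta(b,b)\leq\alpha$.

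No argument can give a better bound than the best tilted box.

\begin{prop}[Worst-case error]\label{prop:curse}
For all $\theta$, $r>0$, and $P\in\cP$, we have $P(|\xi_{\ihat}|\geq r)\leq W_\Delta(r)$. If $W_\Delta(r)\leq\alpha$, then
\[
\sup_{P\in\cP}P(\xi_{\ihat}>r)=W_\Delta(r).
\]
\end{prop}

\section{Lower bounds}\label{sec:lower}

Suppose that $W_\Delta(b)=\alpha$. Then at $\theta$ the errors exceeding $b$ can use up the whole budget of a safe method. We should therefore expect that such a method must cover $\theta_{\ihat}$ on every dataset within distance $b$ of $\theta$ in each coordinate. Given $x$, the smallest population gaps at that distance are $(\hD-2b)_+$. The next theorem shows that this obstruction is real and that it is the only one.

\begin{theorem}[Where Bonferroni cannot be improved]\label{thm:frozen}
Fix $x\in\R^m$.
\begin{enumerate}
\item If $W_{(\hD-2a)_+}(b)=\alpha$ for some $a\in(0,b)$, then every valid safe method has $R(x)=b$.
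\item If $W_{(\hD-2b)_+}(b)<\alpha$, then some valid safe method has $R(x)<b$.
\end{enumerate}
Lebesgue-almost every $x$ falls in one of these two cases.
\end{theorem}

To make the condition explicit, define for $n\geq2$ the \emph{critical gap}
\[
g_n=2b_n+D_n,\qquad\text{where }\ D_n=\inf_{z<c<b_n}\Big\{c+Q\Big(\frac{\alpha-S(c)}{n-1}\Big)\Big\}.
\]
The second term in the infimum exceeds $b_n$, and it tends to $b_n$ as $c\uparrow b_n$. Hence
\begin{equation}\label{eq:gn}
3b_n+z\leq g_n\leq4b_n.
\end{equation}
For the Gaussian tail bound, $g_n<4b_n$ for all $n\geq3$ (Proposition~\ref{prop:topk}), and $g_n=3b_n+z+o(1)$ as $n\to\infty$ (Appendix~\ref{app:gauss}).

\begin{cor}\label{cor:gap}
If $\max_j\hD_j<g_m$, then every valid safe method has $R(x)=b$.
\end{cor}

Real datasets often contain hopeless candidates, and then Corollary~\ref{cor:gap} is silent. For monotone focused methods, however, it can be applied to each leading group. Let
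\[
K(x)=\max\{n\leq m:\ \hD_{(n)}<g_n\},\qquad\text{with }g_1=\infty.
\]

\begin{theorem}[Lower bound at every dataset]\label{thm:pointwise}
Every valid method has $R(x)\geq z$ for all $x$. Every valid, monotone, and focused method has $R(x)\geq b_{K(x)}$ for all $x$.
\end{theorem}

In words, if $n$ candidates lie within $3b_n$ of the winner, then the method must pay for $n$ candidates.

\section{Tilted zoom correction}\label{sec:tilted}

We now build a method that matches these bounds. The natural plan is to use the best tilted box at each $\theta$. The difficulty is that we want an interval that lies inside the zoom interval on \emph{every} dataset, and the intersection of two valid intervals need not be valid. We resolve this by tilting a little less than is optimal: we count the extra cost $S(c)-S(r)$ of tilting twice. Define
\[
J_\Delta(r,c)=V_\Delta(r,c)+S(c)-S(r),\qquad
\rho(\Delta)=\min\big\{r\geq0:\ J_\Delta(r,c)\leq\alpha\text{ for some }c\in[0,r]\big\}.
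\]
Since $J_\Delta(b,b)\leq\alpha$, the minimum exists and is at most $b$. It is nonincreasing in $\Delta$.

The following key lemma supplies a box of level $1-\alpha$ on which, as we will see, the zoom interval also covers.

\begin{lemma}\label{lem:key}
For every $\Delta$ there exist $z\leq c\leq r\leq\rho(\Delta)$ such that
\[
V_\Delta(r,c)=\alpha\leq Z_\Delta(r,c):=\sum_{j=1}^mS\Big(r\vee\frac{2\Delta_j-c}{3}\Big).
\]
\end{lemma}

On any tilted box of radius $r$, the population gaps are at least
\[
d_j(r)=\Big(\min\Big\{\hD_j-2r,\ \frac{\hD_j-r\cdot1\{\hat g<2r\}}{2}\Big\}\Big)_+ .
\]
This leads to the \emph{tilted zoom radius}
\[
\tilde r=\min\Big\{r_l,\ \sup\{r\geq0:\ r\leq\rho(d(r))\}\Big\}.
\]
It has no tuning parameters. Computing it involves a search over three scalars in $[0,b]$, with $O(m)$ work per evaluation.

\begin{theorem}[Tilted zoom correction]\label{thm:tilted}
The radius $\tilde r$ is monotone and focused, and the following hold.
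\begin{enumerate}
\item For all $\theta$ and $P\in\cP$,
\[
P\big(\theta_{\ihat}\in[X_{\ihat}-\tilde r,\ X_{\ihat}+\min\{\tilde r,r_u\}]\big)\geq1-\alpha.
\]
\item If $\hat g>g_m$, then $\tilde r<b$. In that case, moreover, $\tilde r\leq c$ for every $c\in[0,\hat g/2]$ such that $S(c)+(m-1)S(\hat g/2-c)\leq\alpha$.
\end{enumerate}
\end{theorem}

Together with Corollary~\ref{cor:gap}, part (ii) shows that $g_m$ is exactly the smallest lead beyond which a safe method can guarantee an improvement. The transition is abrupt. Take the Gaussian tail bound with $\alpha=0.1$ and $m=1000$, so that $z\approx1.645$, $b\approx3.89$, $g_m\approx13.8$, and $4b\approx15.6$. If every loser trails by $14$, the lower radius of the zoom correction is $3.89$, while $\tilde r\leq1.65$.

\section{Optimality under a Gaussian tail bound}\label{sec:opt}

We next compare the upper and lower bounds on all datasets at once. A convenient yardstick is $r_l(\lambda x)$, the radius the zoom correction would return if all gaps were $\lambda$ times larger.

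\begin{theorem}[The factor $4/3$]\label{thm:main}
Let $S$ be the Gaussian tail bound and let $0<\lambda<4/3$. There is a constant $C$, depending only on $\alpha$ and $\lambda$, such that the following hold for all $m$ and all $x\in\R^m$.
\begin{enumerate}
\item Every valid, monotone, and focused method satisfies $\displaystyle r_l\big(\tfrac43x\big)\leq R(x)+\frac{C}{R(x)}$.
\item The tilted zoom correction satisfies $\displaystyle\tilde r(x)\leq r_l(\lambda x)+\frac{C}{r_l(\lambda x)}$.
\end{enumerate}
\end{theorem}

All radii are at least $z$, so the remainders are bounded uniformly in $m$ and $x$. Gaps measured in standard errors grow like the square root of the sample size. In that sense, the room for improvement is a factor of $16/9$ in sample size.

Dropping monotonicity does not allow a larger uniform factor. At $x=(3b,0,\dots,0)$, every valid safe method returns $b$ by Corollary~\ref{cor:gap}. In contrast, Eq.~\eqref{eq:quarter} gives $r_l(\lambda x)\to z$ as $m\to\infty$ for any $\lambda>4/3$.

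The datasets on which the lower bounds bite are typical ones. We illustrate this in the single-signal case of the benchmark in \cite{shibarber}. The noise happens to be independent and Gaussian, but the method must be valid over all of $\cP$.

\begin{prop}[One strong candidate]\label{prop:block}
Let $S$ be the Gaussian tail bound, $\xi\sim N(0,I_m)$, and $\theta=(\beta b,0,\dots,0)$ for a fixed $\beta\geq0$. Let $m\to\infty$.
\begin{enumerate}
\item If $\beta<3$, then with probability tending to one, every valid safe method has $R(X)=b$.
\item If $\beta>3$, then some sequence of valid safe methods has $R(X)\to z$ in probability.
\item If $\beta<\sqrt{10}$, then with probability tending to one, every valid, monotone, and focused method has $R(X)\geq(3/\sqrt{10}-o(1))\,b$.
\item If $\beta>\sqrt{10}$, then $\tilde r\to z$ in probability.
\end{enumerate}
\end{prop}

\section{Extensions}\label{sec:ext}

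The same constructions answer three related questions. In the first two we summarize a method by its worst radius at a given lead, $\bar R(g)=\sup\{R(x):\hat g\geq g\}$.

\subsection{Convergence to uncorrected inference}

How fast can the correction disappear as the lead grows, for fixed $m$? We measure what remains of it by $e(g)=\alpha-S(\bar R(g))$. The following lower bound does not assume that the method is safe, focused, or monotone.

\begin{prop}\label{prop:rate}
Let $R$ be valid, with $\bar R(\gamma)<\infty$ for some $\gamma\geq0$, and let $\eps>0$. Then
\[
e(g)>\tfrac12\,S\Big(\frac{g+\gamma}{2}-z+\eps\Big)\qquad\text{for arbitrarily large }g.
\]
The tilted zoom correction has $e(g)\leq(m-1)S(g/2-z-\eps)$ for all sufficiently large $g$.
\end{prop}

In particular, no finite lead licenses exactly uncorrected inference, unlike in the jointly Gaussian model of \cite{shibarber}. For the Gaussian tail bound, the best rate that can hold for all large $g$ is $\exp(-g^2/8+o(g^2))$, and the tilted correction attains it. The zoom correction has rate $\exp(-g^2/18+o(g^2))$, since $\alpha-S(r_l)=(m-1)S((g-r_l)/3)$ when every loser trails by a large $g$.

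\subsection{Splitting the error budget}\label{sec:split}

A method that splits its error budget is not quite safe, and we can ask what it gains in return. Allow radii up to $B\geq b$. This leaves a reserve $\eta=\alpha-mS(B)$. Define
\[
a=Q(\eta+S(B))\in(z,b],\qquad R^*(g)=\inf\{\bar R(g):\ R\text{ is valid and }R\leq B\}.
\]

\begin{prop}\label{prop:split}
The best radius at lead $g$ satisfies the following.
\begin{enumerate}
\item If $g<b+a$, then $R^*(g)=b$.
\item If $B+a\leq g<B+2a$, then $R^*(g)=a$.
\item Let $S$ be the Gaussian tail bound and $\eps>0$. There is a constant $C$, depending only on $\alpha$ and $\eps$, such that $R^*(g)\leq z+\eps$ whenever $g\geq B+2a+C$.
\end{enumerate}
\end{prop}

The optimal radius thus falls in two steps. For the Gaussian tail bound and a reserve $\eta=m^{-\kappa}$ with $0<\kappa<1$, nearly uncorrected inference becomes possible at a lead of $(1+2\sqrt\kappa+o(1))\,b$. A fixed reserve brings this down to $b+O(1)$. The constant three is therefore the price of never losing to Bonferroni.

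\subsection{Inference on the top $k$ winners}

For $1\leq k<m$, call $R$ valid for the top $k$ if, for all $\theta$ and $P\in\cP$, with probability at least $1-\alpha$ all $k$ winners have $\xi_j\leq R(X)$. Write $X_{(k)}$ for the $k$-th largest observation, and define
\[
g_{m,k}=2b+D_{m,k},\qquad\text{where }\ D_{m,k}=\inf_{b_k<c<b}\Big\{c+Q\Big(\frac{\alpha-kS(c)}{m-k}\Big)\Big\}.
\]

\begin{prop}\label{prop:topk}
Consider safe methods that are valid for the top $k$.
\begin{enumerate}
\item If $x$ has $k$ entries equal to $g\in(0,g_{m,k})$ and the others are zero, then every such method has $R(x)=b$.
\item If $g>g_{m,k}$, then some such method has $R(X)<b$ whenever $X_{(k)}-X_{(k+1)}\geq g$.
\end{enumerate}
For the Gaussian tail bound, $g_{m,k}=4b$ if $k\geq m/2$, and $g_{m,k}<4b$ otherwise.
\end{prop}

On the datasets in (i), the top $k$ zoom correction \cite[Section 5.1]{zoom} begins to improve on Bonferroni at $g=4b$. Its threshold is thus optimal exactly when at least half of the candidates are selected.

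\section{Discussion}

Under a marginal tail bound, the zoom correction can be improved uniformly, but only by a modest factor. On particular datasets the gain can be the entire Bonferroni correction. Measured by the size of the gaps needed, it is a factor of $4/3$, approached slowly as the number of contenders grows.

A larger gain requires giving something up. One option is to accept a small loss to Bonferroni on some datasets, as in Section~\ref{sec:split}. Another is to assume more. Our least favorable laws are skewed and strongly dependent, so the lower bounds do not restrict methods that rely on symmetry, independence, or joint Gaussianity. We make no optimality claim for the upper endpoint, or for the version of the zoom correction that uses a known joint law.

\appendix

\section{Proofs from Section \ref{sec:curse}}

\subsection{Technical lemmas}

By Eq.~\eqref{eq:assume}, there is an $\bar\alpha\in(\alpha,1)$ with $\int_0^{\bar\alpha}Q=\int_{\bar\alpha}^1Q$. The first lemma lets us specify a noise law only on the event where a method fails. In all constructions, a scalar parameter ranging over an interval carries Lebesgue measure unless we say otherwise.

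\begin{lemma}[Completing a partial law]\label{lem:complete}
Let $\mu$ be a measure on $\R^m$ of total mass $p\leq\bar\alpha$, with $\mu(|\xi_j|>t)\leq S(t)$ for all $j$ and $t\geq0$. Then there is a $P\in\cP$ with $P\geq\mu$.
\end{lemma}

\begin{proof}
We have $\int|\xi_j|\,d\mu\leq\int_0^\infty\min\{p,S(t)\}\,dt=\int_0^pQ\leq\int_p^1Q$. Hence the vector $\ell=\int\xi\,d\mu\,/\int_p^1Q$ lies in $[-1,1]^m$. Add to $\mu$ the points $\xi=-Q(u)\ell$ for $u\in(p,1)$. The result is a probability measure with mean zero. It gives $\{|\xi_j|>t\}$ mass at most $\min\{p,S(t)\}+(S(t)-p)_+=S(t)$.
\end{proof}

\begin{lemma}[Extremal coupling]\label{lem:coupling}
Fix $\theta$, $r>0$, and $p\in[S(r),\alpha]$. Suppose that $V_\Delta(r,c)>p$ for all $c\in[0,r)$. Then for every $w$ with $\|w\|_\infty<r$ there is a $P\in\cP$ such that $P(\xi_{\ihat}>r)\geq p$ and $P(\xi=w)>0$.
\end{lemma}

\begin{proof}
Write $G(c)=G_\Delta(r,c)$, defined by the same sum for all real $c$. Letting $c\uparrow r$ in the hypothesis gives $p\leq mS(r)$. Fix $a\in(\|w\|_\infty,r)$. By compactness, we can choose $\delta>0$ so that
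\[
V_\Delta(r,c)>p+\delta\ \text{ for all }c\in[0,a],\qquad p+\delta\leq\bar\alpha,\qquad S(a)+\delta\leq S(\|w\|_\infty).
\]
We build a measure $\mu$ from three pieces. The first is an atom of mass $\delta$ at $w$. The second consists of the points $\xi=Q(u)e_{i^*}$ for $u\in(0,S(r))$, where $e_i$ is the $i$-th unit vector. On this piece $i^*$ wins with error greater than $r$.

\emph{The third piece.} Let $\nu$ be the measure on pairs $(j,y)$, with $j\neq i^*$ and $y>r$, given by $\nu(\{j\}\times(t,\infty))=S(t)$ for $t\geq r$. Put $h=\Delta_j-y$. This is how far the population winner must drop for $j$ to tie it with error $y$. We have $\nu(h<c)=G(c)$, and $G$ is continuous. By the probability integral transform, $G(h)$ is distributed as Lebesgue measure on $(0,(m-1)S(r))$.

Keep the pairs with $G(h)<p-S(r)$. Then $s=p-G(h)$ is distributed as Lebesgue measure on $(S(r),p)$. Define the drop
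\[
c=\begin{cases}Q(s)&\text{if }s<S(a),\\ Q(s+\delta)&\text{if }s\geq S(a).\end{cases}
\]
In the first case $c<r$, so $G(c)>p-S(c)=G(h)$. In the second case $c<a$, so $G(c)>p+\delta-S(c)=G(h)$. Since $G$ is nondecreasing, $c>h$ in both cases. Set $\xi_j=y$ and $\xi_i=-c$ for all $i\neq j$. Then $X_j=\theta^*-h>\theta^*-c\geq X_i$ for all $i\neq j$, so $j$ wins with error $y>r$. The second and third pieces have total mass $p$.

\emph{The tail bound.} Fix a coordinate $i$. The event $\{\xi_i>r\}$ has mass at most $S(r)$, and for $t\geq r$ we have $\mu(|\xi_i|>t)=\mu(\xi_i>t)\leq S(t)$.

If $\|w\|_\infty\leq t<r$, then the atom does not contribute, and $c>t$ implies $s<S(t)$. Thus $\mu(|\xi_i|>t)\leq S(r)+(S(t)-S(r))=S(t)$.

If $t<\|w\|_\infty$, then $S(a)\leq S(t)-\delta$, so $c>t$ implies $s<S(t)-\delta$ in both cases. Thus $\mu(|\xi_i|>t)\leq\delta+S(r)+(S(t)-\delta-S(r))=S(t)$. Lemma~\ref{lem:complete} now applies.
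\end{proof}

\subsection{Proof of Proposition \ref{prop:curse}}

On $B_\Delta(r,c)$, any $j$ with $\Delta_j-c>r$ has $X_j<\theta^*-c<X_{i^*}$ and cannot win. All other candidates have $|\xi_j|<r$. This proves the upper bound. For the lower bound, note that $W_\Delta(r)>S(r)$. Apply Lemma~\ref{lem:coupling} with $w=0$ and let $p\uparrow W_\Delta(r)$. \qed

\section{Proofs from Section \ref{sec:lower}}

\subsection{Technical lemma}

\begin{lemma}[A least favorable law through $x$]\label{lem:through}
Suppose that $x$ satisfies $W_{(\hD-2a)_+}(b)=\alpha$ for some $a\in(0,b)$, and let $a'\in(a,b)$. Then there are $\theta$ and $P\in\cP$ such that $P(\xi_{\ihat}>b)\geq\alpha$, $P(X=x)>0$, and $\xi_{\ihat}=a'$ on the event $\{X=x\}$.
\end{lemma}

\begin{proof}
Set $\theta_j=\min\{x_{\ihat}-a',\,x_j+a'\}$ for all $j$, and let $w=x-\theta$. Then $w_{\ihat}=\|w\|_\infty=a'$ and $\Delta=(\hD-2a')_+$. Given $c\in[0,b)$, let $c'=\min\{b,c+2(a'-a)\}$. We have $c'>c$ and
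\[
b\vee(\Delta_j-c)=b\vee(\hD_j-2a'-c)\leq b\vee(\hD_j-2a-c').
\]
Therefore $V_\Delta(b,c)>V_{(\hD-2a)_+}(b,c')\geq\alpha$. Apply Lemma~\ref{lem:coupling} with $r=b$ and $p=\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:frozen}}

\emph{Proof of (i).} Suppose that $R$ is safe and $R(x)<b$. Apply Lemma~\ref{lem:through} with $a'>R(x)$. The method fails on the disjoint events $\{\xi_{\ihat}>b\}$ and $\{X=x\}$, whose total probability exceeds $\alpha$.

\emph{Proof of (ii).} By continuity, there is an $r\in(0,b)$ such that $W_{(\hD-2b)_+}(r)\leq\alpha$ at $x$. Let $R=r$ on all datasets that satisfy this inequality, and $R=b$ on the others. Fix $\theta$. If $W_\Delta(r)\leq\alpha$, then Proposition~\ref{prop:curse} gives validity at $\theta$. Otherwise, consider the event $\{\|\xi\|_\infty<b\}$, which has probability at least $1-\alpha$. On it, $(\hD-2b)_+\leq\Delta$, a comparison also used in \cite{lsi}. Hence $W_{(\hD-2b)_+}(r)\geq W_\Delta(r)>\alpha$, so $R(X)=b$ and the method covers.

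\emph{The remaining datasets.} Fix $i$ and $(x_j)_{j\neq i}$, and let $x_i$ range over $(\max_{j\neq i}x_j,\infty)$. If a point on this half-line is not in case (ii), then every lower point is in case (i), because all its nonzero gaps are smaller by a common amount. So at most one point of the half-line is in neither case. Fubini's theorem completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:gap}}

Choose $a\in(0,b)$ such that $d=(\hD-2a)_+$ has all entries at most $D_m$. For $c\in(z,b)$, the definition of $D_m$ gives
\[
b\vee(d_j-c)\leq Q\Big(\frac{\alpha-S(c)}{m-1}\Big),
\]
and so $V_d(b,c)\geq\alpha$. The same holds at $c=b$ by continuity, and for $c\leq z$ because $S(c)\geq\alpha$. Thus $W_d(b)=\alpha$, and Theorem~\ref{thm:frozen}(i) applies. \qed

\subsection{Proof of Theorem \ref{thm:pointwise}}

Suppose that $R(x)<z$. Choose $a\in(R(x),z)$ with $a>0$ and $S(a)\leq\bar\alpha$. Put an atom of mass $S(a)>\alpha$ at $\xi=ae_{\ihat}$, and let $\theta=x-ae_{\ihat}$. The method fails on the atom, so by Lemma~\ref{lem:complete} it is not valid. This proves the first claim, and also the second when $K(x)=1$.

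Now let $n=K(x)\geq2$, and suppose that $R$ is monotone and focused with $R(x)<b_n$. Let $I$ index the $n$ largest coordinates of $x$, including $\ihat$. By the proof of Corollary~\ref{cor:gap}, Lemma~\ref{lem:through} applies to $x_I$ in dimension $n$. Use it with $a'>R(x)$ to obtain $\theta_I$ and a law for $\xi_I$, and let $\delta=P(X_I=x_I)>0$. For small enough $\eps>0$, the event $E$ that the winner within $I$ has error above $b_n+\eps$ has probability greater than $\alpha-\delta$.

For $j\notin I$, set $\xi_j=0$ and $\theta_j=-M$, with $M$ large. On $E$, the winner within $I$ has value at least $\min_{i\in I}\theta_i$, so all candidates outside $I$ trail it by at least $M+\min_{i\in I}\theta_i$. As $R$ is focused, $R(X)\leq b_n+\eps$ on $E$ for large $M$, and the method fails there. On the disjoint event $\{X_I=x_I\}$, the dataset $X$ is obtained from $x$ by lowering losers. Hence $R(X)\leq R(x)<a'$, and the method fails again. The total failure probability exceeds $\alpha$. \qed

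\section{Proofs from Section \ref{sec:tilted}}

\subsection{Proof of Lemma \ref{lem:key}}

We drop the subscript $\Delta$. Let $r_1=\rho(\Delta)$, and let $c_1$ minimize $J(r_1,\cdot)$ over $[0,r_1]$. Then $S(c_1)\leq V(r_1,c_1)\leq J(r_1,c_1)\leq\alpha$, so $c_1\geq z$.

We first show that $Z(r_1,c_1)\geq V(r_1,c_1)$. Let $c'=(r_1+c_1)/2$. If $(2\Delta_j-c_1)/3>r_1$, then
\[
(\Delta_j-c')-\frac{2\Delta_j-c_1}{3}=\frac{2\Delta_j-c_1-3r_1}{6}>0.
\]
Comparing term by term gives $Z(r_1,c_1)\geq S(r_1)+G(r_1,c')$. The minimality of $c_1$ and the convexity of $S$ give
\[
G(r_1,c')-G(r_1,c_1)\geq2\big(S(c_1)-S(c')\big)\geq S(c_1)-S(r_1).
\]
Together, these show that $Z(r_1,c_1)\geq S(c_1)+G(r_1,c_1)=V(r_1,c_1)$.

Next, move along the path $(r,c)=(r,\min\{c_1,r\})$ as $r$ decreases from $r_1$ to $z$. We have
\[
Z(r,c)-V(r,c)=S(r)-S(c)+\sum_{j\neq i^*}\Big[S\Big(r\vee\frac{2\Delta_j-c}{3}\Big)-S\big(r\vee(\Delta_j-c)\big)\Big].
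\]
If $\Delta_j\leq2c$, the $j$-th bracket vanishes for all $r\geq c$. If $\Delta_j>2c$, then $(2\Delta_j-c)/3<\Delta_j-c$, so the bracket is nonnegative and nonincreasing in $r$. Hence $Z-V$ can only grow while $r$ decreases with $c=c_1$ fixed. On the rest of the path $c=r$, and there $Z-V$ is a sum of nonnegative brackets. So $Z\geq V$ on the whole path.

Finally, $V$ is continuous along the path. It is at most $\alpha$ at the start and at least $S(z)=\alpha$ at the end. Any point where $V=\alpha$ has the required properties. \qed

\subsection{Proof of Theorem \ref{thm:tilted}}

Lowering a loser cannot decrease $\hD$ or $\hat g$. It therefore cannot decrease $d(r)$ or increase $\cS_l(r)$, so $\tilde r$ is monotone. It is focused because $\tilde r\leq r_l$.

\emph{Proof of (i).} Take $(r,c)$ from Lemma~\ref{lem:key}. We show that the interval covers on $B_\Delta(r,c)$, which has probability at least $1-\alpha$. Let $v_j=r\vee(\Delta_j-c)$. On the box, $|\xi_{\ihat}|<r$ and
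\begin{equation}\label{eq:gapbound}
\hD_j\leq\xi_{\ihat}+\Delta_j+v_j\qquad\text{for all }j.
\end{equation}
We also have
\begin{equation}\label{eq:corner}
r\vee\frac{\Delta_j+v_j}{3}=r\vee\frac{2\Delta_j-c}{3}.
\end{equation}
Indeed, this is immediate if $v_j=\Delta_j-c$. Otherwise $\Delta_j<r+c$, and both sides equal $r$.

Equations~\eqref{eq:gapbound} and \eqref{eq:corner} give $\cS_l(r)\geq Z_\Delta(r,c)\geq\alpha$, so $r_l\geq r$. If $\xi_{\ihat}=-u\leq0$, then $u<r$, and the same equations give $\cS_u(u)\geq Z_\Delta(r,c)\geq\alpha$, so $r_u\geq u$.

It remains to show that $d(r)\leq\Delta$, since then $r\leq\rho(\Delta)\leq\rho(d(r))$ and hence $\tilde r\geq r>|\xi_{\ihat}|$. If $v_j=r$, then Eq.~\eqref{eq:gapbound} gives $\hD_j-2r\leq\Delta_j$. Otherwise it gives $\hD_j\leq\xi_{\ihat}-c+2\Delta_j$, so $(\hD_j-r)/2\leq\Delta_j$. This settles the case $\hat g<2r$. If $\hat g\geq2r$, then $\ihat=i^*$, because otherwise $\hat g\leq X_{\ihat}-X_{i^*}<r+c\leq2r$. Thus $\xi_{\ihat}<c$, and the last bound improves to $\hD_j/2\leq\Delta_j$.

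\emph{Proof of (ii).} Take any $r\leq\rho(d(r))$. Then $r\leq b$ and $\hat g>2r$, so for $j\neq\ihat$,
\[
d_j(r)\geq D':=\min\{\hat g-2b,\ \hat g/2\}>D_m,
\]
where we used $D_m\leq2b$. Choose $c_*\in(z,b)$, not depending on $r$, with $c_*+Q\big(\frac{\alpha-S(c_*)}{m-1}\big)\leq D'$. Then $J_{d(r)}(c_*,c_*)\leq\alpha$, so $r\leq c_*$. This proves that $\tilde r\leq c_*<b$.

Moreover, $\hat g/2\geq D'>2c_*\geq2r$, so in fact $d_j(r)\geq\hat g/2$ for $j\neq\ihat$. For any $c$ as in the statement, it follows that $J_{d(r)}(c,c)\leq\alpha$, and so $r\leq c$. \qed

\section{Proofs from Section \ref{sec:opt}}\label{app:gauss}

\subsection{Technical lemma}

The Gaussian tail bound satisfies $b_n\sim\sqrt{2\log n}$ and $S(r+t)\leq S(r)e^{-rt}$ for $r,t\geq0$. Consequently, for $r>0$ and $A\geq1$,
\begin{equation}\label{eq:g1}
S(r')\geq S(r)/A\quad\Longrightarrow\quad r'\leq r+(\log A)/r,
\end{equation}
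and for every $t>0$,
\begin{equation}\label{eq:g2}
\sum_{n\geq1}S(b_n+t)\leq\sum_{n\geq1}\frac\alpha n\,e^{-tb_n}<\infty.
\end{equation}
Taking $c=z+\eps$ in the definition of $D_n$ and applying Eq.~\eqref{eq:g1} gives $D_n\leq z+\eps+b_n+o(1)$. With Eq.~\eqref{eq:gn}, this shows that $g_n=3b_n+z+o(1)$.

\begin{lemma}[Three radii suffice]\label{lem:three}
Let $c_0=Q(\alpha/8)$. If $c_0<r\leq\rho(d(r))$, then
\[
\sum_{j\neq\ihat}S\Big(r\vee\frac{\hD_j-2c_0}{3}\Big)\geq\frac{3\alpha}{4}.
\]
\end{lemma}

\begin{proof}
By the definition of $\rho$, we have $J_{d(r)}(s,c_0)>\alpha$ for all $s\in[c_0,r)$. Letting $s\uparrow r$ gives $G_{d(r)}(r,c_0)\geq\alpha-2S(c_0)=3\alpha/4$. It now suffices to show that $r\vee(d_j(r)-c_0)\geq(\hD_j-2c_0)/3$. This is clear if $\hD_j\leq3r$. Otherwise $d_j(r)\geq(\hD_j-r)/2$, and
\[
r\vee(d_j(r)-c_0)\geq\frac r3+\frac23\Big(\frac{\hD_j-r}{2}-c_0\Big)=\frac{\hD_j-2c_0}{3}.\qedhere
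\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

All gaps below are those of $x$.

\emph{Proof of (i).} By Eq.~\eqref{eq:g2}, choose an integer $K_0\geq1$ with $\sum_{n>K_0}S(b_n+z/3)\leq\alpha/2$. Let $K=K(x)\vee K_0$ and $r=r_l(\frac43x)$. For $K<n\leq m$, we have $\hD_{(n)}\geq g_n\geq3b_n+z$. Then Eq.~\eqref{eq:quarter} gives
\[
r\vee\frac{\frac43\hD_{(n)}-r}{3}\geq\frac{\hD_{(n)}}{3}\geq b_n+\frac z3 .
\]
The definition of $r_l$ now yields $\alpha\leq KS(r)+\alpha/2$. By Theorem~\ref{thm:pointwise},
\[
S(r)\geq\frac{\alpha}{2K_0K(x)}\geq\frac{S(R(x))}{2K_0},
\]
and Eq.~\eqref{eq:g1} completes the proof.

\emph{Proof of (ii).} Let $L=\max\{n\leq m:\lambda\hD_{(n)}\leq4b_n\}$. At the dataset $\lambda x$ we have $\cS_l(b_L)\geq LS(b_L)=\alpha$, so $r_l(\lambda x)\geq b_L$. Since $4/\lambda>3$, we can choose an integer $K_0\geq4$, depending only on $\alpha$ and $\lambda$, such that
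\[
\frac{4b_n/\lambda-2c_0}{3}\geq b_n+1\ \text{ for all }n>K_0,\qquad\sum_{n>K_0}S(b_n+1)\leq\frac\alpha4 .
\]
Let $K=L\vee K_0$, and take any $r\leq\rho(d(r))$. If $r>c_0$, then Lemma~\ref{lem:three} gives $3\alpha/4\leq KS(r)+\alpha/4$. If $r\leq c_0$, then $S(r)\geq\alpha/8$. In both cases $S(r)\geq\alpha/(2K)$. Therefore
\[
S(\tilde r(x))\geq\frac{\alpha}{2K_0L}\geq\frac{S(r_l(\lambda x))}{2K_0},
\]
and Eq.~\eqref{eq:g1} again completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:block}}

Let $N(t)=\#\{j:|\xi_j|>t\}$, so that $\E N(t)=mS(t)$. For any fixed $\eps>0$, with probability tending to one we have $|\xi_1|\leq\eps b$ and $\|\xi\|_\infty\leq(1+\eps)b$. We work on this event.

\emph{Proof of (i).} Choose $\eps>0$ with $(\beta\vee1)+4\eps\leq3$, and let $2a=(2-\eps)b$. Then $\hD_j\leq(3-3\eps)b+|\xi_j|$. So $\hD_j-2a-c>b$ requires $|\xi_j|>c+2\eps b$, and for $c\in[0,b]$,
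\begin{equation}\label{eq:typical}
V_{(\hD-2a)_+}(b,c)\geq\alpha+S(c)-S(b)-\frac\alpha mN(c+2\eps b).
\end{equation}
For each integer $k\geq0$ and large $m$, Markov's inequality gives
\[
P\big(N(k+2\eps b)>mS(k+1)/2\big)\leq2e^{-(k+1)(2\eps b-1)}.
\]
The sum of these bounds over $k$ tends to zero. So with probability tending to one, $N(c+2\eps b)\leq mS(c)/2$ for all $c\geq0$. If $c\leq(1-\eps)b$, then also $S(b)\leq S(c)/2$ for large $m$. If $c>(1-\eps)b$, then $N(c+2\eps b)=0$. In both cases the right side of Eq.~\eqref{eq:typical} is at least $\alpha$, and Theorem~\ref{thm:frozen}(i) applies.

\emph{Proof of (ii).} Let $\eta=\alpha/\log m$ and $r=Q(\alpha-\eta)$, so that $r\to z$. Set $R=r$ if $W_{(\hD-2b)_+}(b)\leq\eta$ and $\hat g\geq b+r$, and set $R=b$ otherwise. This method is safe for large $m$.

We check validity at an arbitrary mean vector. If $W_\Delta(b)>\eta$, then $R=b$ on $\{\|\xi\|_\infty<b\}$, as in the proof of Theorem~\ref{thm:frozen}(ii). If $W_\Delta(b)\leq\eta$, then with probability at least $1-\alpha$ both $|\xi_{\ihat}|<b$ and $|\xi_{i^*}|<r$. On that event, either $\ihat=i^*$, or $\hat g<b+r$ and $R=b$. The method covers in both cases.

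Now let $\beta\geq3+4\eps$ with $\eps\in(0,1)$. Then $\ihat=1$, $\hat g\geq2b$, and $\hD_j-2b\geq(1+3\eps)b-\xi_j$ for $j\geq2$. Taking $c=\eps b$ gives
\[
W_{(\hD-2b)_+}(b)\leq S(\eps b)+mS((1+\eps)b)+\frac\alpha mN(\eps b).
\]
The expectation of the right side decays like a power of $m$. By Markov's inequality, $R=r$ with probability tending to one.

\emph{Proof of (iii).} Let $n=\lceil m^{9/10}\rceil$, so that $b_n\sim3b/\sqrt{10}$. For fixed $t\in(0,1/\sqrt{10})$, the number of $\xi_j$ exceeding $tb$ is binomial with mean $m^{1-t^2+o(1)}\gg n$. It is therefore at least $n$ with probability tending to one, and then $\hD_{(n)}\leq((\beta\vee1)+\eps-t)b$. Since $\beta<\sqrt{10}$, we can choose $\eps$ and $t$ so that $(\beta\vee1)+\eps-t<9/\sqrt{10}$. For large $m$ this gives $\hD_{(n)}<3b_n$, and Theorem~\ref{thm:pointwise} yields $R(X)\geq b_n$.

\emph{Proof of (iv).} Fix $\beta'\in(\sqrt{10},\beta)$. For small $\eps$ and large $m$, we have $\ihat=1$, $\hat g\geq2.1b$, and $\hD_j-2c_0\geq\beta'b-\xi_j$ for $j\geq2$. For every $r$, the sum in Lemma~\ref{lem:three} is then at most $\sum_{j\geq2}2\bar\Phi((\beta'b-\xi_j)/3)$. The latter has expectation $2(m-1)\bar\Phi(\beta'b/\sqrt{10})\to0$.

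So with probability tending to one, every $r\leq\rho(d(r))$ satisfies $r\leq c_0$. For such $r$ and large $m$, we have $d_j(r)\geq\hat g/2\geq1.05b$ for $j\geq2$. For any fixed $c>z$, it follows that $J_{d(r)}(c,c)\leq S(c)+mS(1.05b-c)\leq\alpha$ for large $m$. Hence $\tilde r\leq c$. Finally, $\tilde r\geq z$ by Theorem~\ref{thm:pointwise}. \qed

\section{Proofs from Section \ref{sec:ext}}

\subsection{Proof of Proposition \ref{prop:rate}}

Suppose that $e(g)\leq\frac12S(\frac{g+\gamma}{2}-z+\eps)$ for all $g\geq\gamma'$, where $\gamma'>0$. Choose $\delta\in(0,\alpha)$ so small that $\alpha+\delta\leq\bar\alpha$ and
\[
Q(\alpha+\delta)>z-\eps,\qquad Q(2\delta)>\bar R(\gamma)\vee\gamma,\qquad D:=Q(2\delta)+z-\eps-\gamma\geq\gamma'.
\]
Let $\theta=(0,-D,\dots,-D)$. Let $\mu$ consist of an atom of mass $2\delta$ at $(-Q(\alpha+\delta),Q(2\delta),0,\dots,0)$, together with the points
\[
\xi=\big(Q(\alpha+\delta-s),-Q(s),\dots,-Q(s)\big),\qquad s\in(2\delta,\alpha+\delta).
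\]
In the first coordinate, these points have magnitudes $Q(u)$ for $u\in(0,\alpha-\delta)$, and the atom has magnitude at most $Q(u)$ for $u\in(\alpha-\delta,\alpha+\delta)$. In the other coordinates, the corresponding ranges are $(2\delta,\alpha+\delta)$ and $(0,2\delta)$. So $\mu$ satisfies the tail bound. Its total mass is $\alpha+\delta$.

On the atom, candidate $2$ wins with a lead greater than $\gamma$ and error $Q(2\delta)>\bar R(\gamma)$, so the method fails. At the point indexed by $s$, candidate $1$ wins with lead $g=D+\xi_1+Q(s)\geq\gamma'$. Since $\xi_1>z$ and $Q(2\delta)>Q(s)$, we have $\frac{g+\gamma}{2}-z+\eps\geq Q(s)$. Thus $e(g)\leq s/2<s-\delta$, which means that $\bar R(g)<Q(\alpha+\delta-s)=\xi_1$. The method fails here too. By Lemma~\ref{lem:complete}, this contradicts validity.

For the upper bound, let $g$ be large and define $c$ by $S(c)=\alpha-(m-1)S(g/2-z-\eps)$. Then $c\leq z+\eps$, so Theorem~\ref{thm:tilted}(ii) gives $\tilde r\leq c$ whenever $\hat g\geq g$. \qed

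\subsection{Proof of Proposition \ref{prop:split}}

Let $\mu_0$ consist of the points $\xi=Q(u)e_j$ for $j\in[m]$ and $u\in(0,S(B))$. It has mass $\alpha-\eta$. If $\max_j\Delta_j\leq B$, then at each of these points $j$ wins with error above $B$, so any method with $R\leq B$ fails.

\emph{Proof of (i).} Bonferroni gives $R^*(g)\leq b$. Suppose that $R\leq B$ and $\bar R(g)<b$. Choose $0<a'\leq b'$ with $a'<a$, $\bar R(g)<b'<b$, and $a'+b'\geq g$. Let $\theta=0$. For each $j$, add to $\mu_0$ an atom of mass $\delta/m$ at which $\xi_j=b'$ and all other entries equal $-a'$. The method fails on these atoms. We have
\[
S(B)+\eta/m=S(b)<S(b'),\qquad S(B)+\eta=S(a)<S(a').
\]
So for $\delta$ slightly above $\eta$, the tail bound holds and the total mass lies in $(\alpha,\bar\alpha]$. By Lemma~\ref{lem:complete}, the method is not valid.

\emph{Proof of (ii).} Suppose that $R\leq B$ and $\bar R(g)<a$. Choose a positive $a'\in(\bar R(g),a)$ with $B+2a'\geq g$. Let $\theta=(0,-B,\dots,-B)$, and add to $\mu_0$ an atom of mass $\delta$ at $(a',-a',\dots,-a')$. The lead at the atom is $B+2a'$, so the method fails there. Since $S(B)+\eta<S(a')$, taking $\delta$ slightly above $\eta$ again shows that the method is not valid.

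Conversely, set $R=a$ if $\hat g\geq B+a$, and $R=B$ otherwise. With probability at least $1-\alpha$, we have $|\xi_{i^*}|<a$ and $|\xi_j|<B$ for all $j\neq i^*$. Then either $\ihat=i^*$ or $\hat g<B+a$, and the method covers in both cases.

\emph{Proof of (iii).} Let $r=z+\eps$. We may assume that $r<b$, since otherwise Bonferroni suffices. Define $D=r+Q\big(\frac{\alpha-S(r)}{m-1}\big)$, and define $a_2\leq b$ by $2S(a_2)+(m-2)S(B)=\alpha$. Set $R=r$ if $\hat g\geq(D\vee B)+2a_2$, and $R=B$ otherwise.

Suppose first that $\Delta_j\geq D$ for all $j\neq i^*$. With probability at least $1-\alpha$, we have $|\xi_{i^*}|<r$ and $|\xi_j|<D-r$ for all $j\neq i^*$. Then $i^*$ wins and the method covers.

Otherwise, some $i\neq i^*$ has $\Delta_i<D$. With probability at least $1-\alpha$, the errors of $i$ and $i^*$ are below $a_2$ in magnitude and all others are below $B$. Then $\hat g<D+2a_2$ if $i^*$ wins, and $\hat g<B+a_2$ if it does not. So $R=B$ and the method covers.

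Finally, $S(a_2)\geq S(a)/2$. Equation~\eqref{eq:g1} therefore bounds both $a_2-a$ and $D-b$ above by constants depending only on $\alpha$ and $\eps$. \qed

\subsection{Proof of Proposition \ref{prop:topk}}

\emph{Proof of (i).} Let $T$ index the $k$ leading entries, and suppose that $R(x)<b$. Choose $0<a'<a<b$ with $a'>R(x)$ and $D:=(g-2a')_+<D_{m,k}$. Set $\theta_i=g-a'$ for $i\in T$ and $\theta_j=g-a'-D$ for $j\notin T$. Then $w=x-\theta$ has $\|w\|_\infty=a'$ and $w_i=a'$ for $i\in T$.

We again use three pieces. The first is an atom of mass $\delta$ at $w$. The second consists of the points $Q(u)e_i$ for $i\in T$ and $u\in(0,\alpha/m)$. For the third, let $s\in(\alpha/m,\alpha/k)$ carry $k$ times Lebesgue measure, and draw $i\in T$ and $j\notin T$ uniformly. Set
\[
\xi_j=Q\Big(\frac{\alpha-ks}{m-k}\Big),\qquad\xi_i=-Q\big(s+\delta\cdot1\{s\geq S(a)\}\big),
\]
and set all other entries to zero. Here $\xi_j>b$ and $\xi_j+Q(s)\geq D_{m,k}>D$. Since $Q$ is uniformly continuous on $[\alpha/m,1]$, for small $\delta$ we have $\xi_j-\xi_i>D$ throughout. So $j$ beats $i$ and all other candidates outside $T$, and is among the top $k$. The method fails on all three pieces, whose total mass is $\alpha+\delta$.

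In each coordinate, the values above $b$ are distributed as $Q(u)$ for $u\in(0,\alpha/m)$. For each $i\in T$, the parameter $s$ of its drops carries Lebesgue measure. The tail check in Lemma~\ref{lem:coupling} therefore applies with $r=b$, provided that $S(a)+\delta\leq S(a')$. For small $\delta$, Lemma~\ref{lem:complete} shows that the method is not valid.

\emph{Proof of (ii).} Choose $c\in(b_k,b)$ with $D':=c+Q\big(\frac{\alpha-kS(c)}{m-k}\big)\leq g-2b$. Set $R=c$ if $X_{(k)}-X_{(k+1)}\geq g$, and $R=b$ otherwise.

Suppose that the $k$-th and $(k+1)$-th largest means differ by at least $D'$. With probability at least $1-\alpha$, the $k$ best candidates have errors below $c$ in magnitude and the others have errors below $D'-c$. Then the $k$ best candidates win, and the method covers. If the two means differ by less than $D'$, then on $\{\|\xi\|_\infty<b\}$ we have $X_{(k)}-X_{(k+1)}<D'+2b\leq g$. So $R=b$, and the method covers.

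\emph{The last claim.} The constant $D_{m,k}$ is the infimum of $F(s)=Q(s)+Q\big(\frac{\alpha-ks}{m-k}\big)$ over $s\in(\alpha/m,\alpha/k)$. The function $F$ is convex, and
\[
F(\alpha/m)=2b,\qquad F'(\alpha/m)=Q'(\alpha/m)\Big(1-\frac{k}{m-k}\Big).
\]
Since $Q'<0$, the infimum equals $2b$ if $k\geq m/2$ and is smaller otherwise. \qed

\end{document}
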